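\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{E}}

\title{The accuracy of data driven trimming levels in classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data driven trimming procedure estimates the proportion of the population that must be discarded before a class of classifiers fits the rest. We ask how accurate this estimate is, and whether any other does better. For linear classifiers in $\R^p$ and proportions at most $a$, we prove that its worst case error is of order $\min\{a,\sqrt{ap/n}\}$, with no logarithmic factor, and that this is the minimax rate. The upper bound extends to arbitrary closed convex constraints, whose Vapnik--Chervonenkis dimension may be infinite. Among Vapnik--Chervonenkis classes, the rate $\sqrt{a/n}$ is attainable exactly for those that satisfy a Kirchberger theorem. For all the others, the trimming proportion is harder to estimate than a classifier is to learn.
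\end{abstract}

\section{Introduction}

Let $Z_i=(Y_i,X_i)$, $i=1,\dots,n$, be independent observations from a distribution $P$ on $\{0,1\}\times\R^p$. A classifier $g$ has error $R(g)=P(g(X)\neq Y)$ and training error $R_n(g)$. Given a class $\G$ of classifiers, we write $R(\G)$ and $R_n(\G)$ for the infima of these quantities over $\G$.

Agull\'o Antol\'in, del Barrio and Loubes \cite{ABL} proposed to fit a classifier to only a fraction $1-\alpha$ of the data, and to choose the trimming level $\alpha$ by penalization. Their oracle inequality bounds the error that remains after trimming, up to a term of order $\sqrt{p\ln(n)/n}$ for linear rules. The selected level $\hat\alpha$ is also of interest in itself, since it will be read as the proportion of outliers. We will see that it is the minimum training error $R_n(\G)$, cut off at the largest level $a$ that the user allows. Its target is $R(\G)$, the smallest proportion whose removal leaves a population that $\G$ fits. \emph{How well does $\hat\alpha$ determine this proportion, and can it be improved?}

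The standard approach is uniform convergence. For a class of Vapnik--Chervonenkis (VC) dimension $V$ and $R(\G)\le a\le 1/2$, the bounds of Li, Long and Srinivasan \cite{LLS} give
\begin{equation}\label{eq:VC}
E|\hat\alpha-R(\G)|\le C\min\Big\{a,\sqrt{aV\ln(1/a)/n}\Big\}.
\end{equation}
Logarithms do occur in the uniform deviations of linear rules, which are studied in detail in \cite{KL}. For example, let $P$ be uniform on about $2n/\ln n$ points of a circle, all with label $0$. Some point is likely to be unobserved, and the rule that cuts it off has training error $0$ and error of order $\ln(n)/n$. Arguments based on convexity, such as those of Campi and Garatti \cite{CG}, lose a different logarithm, that of the number of discarded observations per dimension. Bounds without logarithms are known for the event $R_n(\G)=0$: see Hayakawa, Lyons and Oberhauser \cite{HLO} for halfspace depth, and Chen, Ferreira Pinto, Harms, Patel and Servedio \cite{CFHPS} for linear classifiers.

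One might also hope to do much better than $\hat\alpha$, which is biased, since only one number is wanted. Kong and Valiant \cite{KV} estimate the best linear error from $O(\sqrt p)$ observations in a logistic model with isotropic Gaussian covariates. Without a model, Blais, Ferreira Pinto and Harms \cite{BFH} proved that testing linear separability takes $\Omega(p/\ln p)$ observations, and \cite{CFHPS} shows that $\Theta(p/a)$ are necessary and sufficient to distinguish $R(\G)=0$ from $R(\G)\ge a$. These results concern the detection of a positive level. They do not give the precision with which it can be measured.

Here we determine that precision. For linear classifiers we remove the logarithm from \eqref{eq:VC} and prove a matching lower bound for all estimators, so that $\hat\alpha$ is minimax up to a universal constant for every $a\le1/2$, $p$ and $n$. The upper bound uses only convexity, and also covers halfspace depth and the optimal values of chance constrained programs. We then characterize the VC classes for which the logarithm can be removed. The condition is of Helly type, like the one found by Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ} for proper learning without noise.

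Section~\ref{s:level} identifies the selected level and describes the structure of the sets that can be trimmed from a sample. Section~\ref{s:main} states the rates and illustrates them. Section~\ref{s:concl} discusses their scope. All results are proved in the Appendix.

\section{Trimming levels and trimming sets}\label{s:level}

Throughout, $C$ denotes a universal constant that may change from line to line. We make the usual assumption that the infima and minimizers below are measurable.

The $\alpha$-trimmed error of $g$ is its smallest error under a probability $Q$ with $dQ/dP\le1/(1-\alpha)$. By \cite[Section 2]{ABL}, its infimum over $\G$ and the empirical version of that infimum are
\[
R_\alpha(\G)=\frac{(R(\G)-\alpha)_+}{1-\alpha},\qquad
R_{n,\alpha}(\G)=\frac{(R_n(\G)-\alpha)_+}{1-\alpha}.
\]
Thus $R(\G)$ is the smallest level at which the trimmed error vanishes. We call it the \emph{critical level}. For a given class, the penalty of \cite{ABL} has the form $c/(1-\alpha)$, where $c>0$ tends to $0$ as $n$ grows.

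\begin{proposition}\label{p:select}
Let $a\in(0,1)$ and $0<c<1-R_n(\G)$. The unique minimizer of $R_{n,\alpha}(\G)+c/(1-\alpha)$ over $\alpha\in[0,a]$ is
\begin{equation}\label{eq:hat}
\hat\alpha=\min\{R_n(\G),a\}.
\end{equation}
\end{proposition}

If $\G$ contains the constant rules, then $c<1/2$ is enough. From now on we define $\hat\alpha$ by \eqref{eq:hat}, and we compare it with all other estimators.

\begin{definition}
The \emph{minimax error for the critical level} is
\[
\Risk_n(\G,a)=\inf_T\ \sup_{P:\,R(\G)\le a}E\,|T(Z_1,\dots,Z_n)-R(\G)|.
\]
\end{definition}

Our upper bounds rest on a property of finite lists $z_1,\dots,z_N$ of observations, in which repetitions are allowed. Write $[N]=\{1,\dots,N\}$.

\begin{definition}
A set $T\subset[N]$ is \emph{separable} if some rule of $\G$ is correct on every $z_i$, $i\in T$. A set $A\subset[N]$ is a \emph{trimming set} if its complement is separable. The word \emph{minimal} always refers to inclusion.
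\end{definition}

The smallest size of a trimming set of the sample is $nR_n(\G)$. The number of trimming sets of a given size can grow without bound with $N$, since any superset of a trimming set is another one. We will only need a short list of them such that every small trimming set is likely to almost contain a member of the list.

\begin{definition}\label{d:dim}
Let $d\ge1$. The class $\G$ has \emph{property $(H_d)$} if, for every finite list of observations and all real $\ell,r\ge0$, there is a random family $\N$ of trimming sets such that
\[
|\N|\le\Big[e^4\Big(1+\frac{\ell}{r+d}\Big)\Big]^d
\]
always holds and, for each trimming set $A$ with $|A|\le\ell$,
\[
\Pr\big(\text{some }A'\in\N\text{ has }|A'\setminus A|\le r\big)\ge\tfrac12.
\]
\end{definition}

The size of $\N$ does not depend on the length of the list. Random families that approximate each fixed element with good probability were used in \cite{HKLM}, where they are called non-uniform covers.

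We establish $(H_d)$ in two situations. A \emph{convex model of dimension $d$} assigns to each possible observation $z$ a convex set $C_z\subset\R^d$. Its rules are the points $\theta\in\R^d$, and $\theta$ errs on $z$ when $\theta\notin C_z$. All the definitions above carry over, with observations in any space. The main example is the class of linear classifiers
\[
\G_p=\{x\mapsto I_{[w^Tx+b\ge0]}:\ (w,b)\in\R^{p+1}\},
\]
a convex model of dimension $p+1$ in which each $C_z$ is a closed or an open halfspace.

\begin{proposition}\label{p:convex}
Every convex model of dimension $d$ has property $(H_d)$.
\end{proposition}

The second situation is suggested by Kirchberger's theorem \cite{Kir}, according to which labelled points in $\R^p$ are linearly separable as soon as every $p+2$ of them are.

\begin{definition}
The \emph{Kirchberger number} of $\G$ is the supremum of the lengths of its minimal non-separable finite lists.
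\end{definition}

This is the hollow star number of \cite{BHMZ}.

\begin{proposition}\label{p:kirch}
A class with finite VC dimension $V$ and finite Kirchberger number $h$ has property $(H_d)$ for some $d$ that depends only on $V$ and $h$.
\end{proposition}

\section{Optimal estimation of the trimming level}\label{s:main}

\subsection{Main results}

The upper bound is simplest on the square root scale.

\begin{theorem}\label{t:upper}
Let $\G$ be a convex model of dimension $d$. Assume either that the sets $C_z$ are closed, or that the error sets $\{z:\theta\notin C_z\}$ form a VC class. For every $P$, $n\ge1$ and $t>0$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:main}
\Big|\sqrt{R_n(\G)}-\sqrt{R(\G)}\Big|\le C\sqrt{\frac{d+t}{n}}.
\end{equation}
\end{theorem}

In particular, $|R_n(\G)-R(\G)|$ is at most a constant times $\sqrt{R(\G)(d+t)/n}+(d+t)/n$. The VC dimension does not enter the bound, and the right side of \eqref{eq:main} involves nothing unknown, so it gives a distribution-free confidence interval. The circle in the Introduction shows that $R(\G)$ cannot be replaced by the error of an arbitrary minimizer of $R_n$.

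For linear classifiers, no estimator has a better rate.

\begin{theorem}\label{t:minimax}
For all $p\ge1$, $n\ge1$ and $0<a\le1/2$,
\[
\frac1{17}\min\Big\{a,\sqrt{\frac{ap}{n}}\Big\}
\le\Risk_n(\G_p,a)
\le\sup_{P:\,R(\G_p)\le a}E|\hat\alpha-R(\G_p)|
\le C\min\Big\{a,\sqrt{\frac{ap}{n}}\Big\}.
\]
Moreover, for $0<\Delta\le a/2$, the number of observations needed to distinguish $R(\G_p)\le a-\Delta$ from $R(\G_p)\ge a$, with both error probabilities at most $1/3$, is $ap/\Delta^2$ up to universal constants.
\end{theorem}

The lower bounds hold even when the distribution of $X$ is known. For $a=1/2$ it can be taken to be standard Gaussian, so the model for the labels is essential to the result of \cite{KV}.

The last theorem says which classes behave like linear classifiers.

\begin{theorem}\label{t:dich}
For a class $\G$ of finite VC dimension, the following are equivalent.
\begin{enumerate}
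\item[(i)] The Kirchberger number of $\G$ is finite.
\item[(ii)] For some $d$, inequality \eqref{eq:main} holds with probability at least $1-2e^{-t}$ for all $P$, $n$ and $t$.
\item[(iii)] For some $C_\G$, we have $\Risk_n(\G,a)\le C_\G\sqrt{a/n}$ for all $n$ and all $a\le1/2$.
\end{enumerate}
More precisely, if $\G$ has a minimal non-separable list of length $h\ge2$, then for $a=1/h$ and all $n$,
\begin{equation}\label{eq:log}
\Risk_n(\G,a)\ge\frac16\min\Big\{a,\sqrt{a\ln(1/a)/n}\Big\}.
\end{equation}
\end{theorem}

So if the logarithm in \eqref{eq:VC} can be avoided by any estimator, then $\hat\alpha$ avoids it. Otherwise \eqref{eq:VC} is sharp along a sequence $a\to0$, up to a factor depending on $V$. In contrast, every VC class admits a learning procedure, with output possibly outside the class, whose excess error is $O(\sqrt{aV/n}+V/n)$; see \cite{MQZ} and the earlier work \cite{HLZ}. When the Kirchberger number is infinite, one can therefore match the best error of the class more precisely than one can estimate it.

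\subsection{Examples}

\paragraph{Selection of variables.}
As in \cite{ABL}, let $\G_m$ consist of the linear rules that use the first $m$ coordinates, $1\le m\le p$. Apply Theorem~\ref{t:upper} to each $\G_m$ with $t+m$ in place of $t$, and add the probabilities. For any data dependent choice $\hat m$, with probability at least $1-2e^{-t}$,
\[
\Big|\sqrt{R_n(\G_{\hat m})}-\sqrt{R(\G_{\hat m})}\Big|\le C\sqrt{(\hat m+t)/n}.
\]
Neither $\ln n$ nor $\ln p$ appears. For a single model with $R(\G_m)\le a\le1/2$, the error left after trimming satisfies
\[
E\,R_{\hat\alpha}(\G_m)\le4\sqrt{R(\G_m)}\,E\Big(\sqrt{R(\G_m)}-\sqrt{R_n(\G_m)}\Big)_+\le C\sqrt{R(\G_m)\,m/n}.
\]

\paragraph{Halfspace depth.}
Fix $x\in\R^d$ and put $C_z=\{\theta:\theta^T(z-x)>0\}$ for $z\in\R^d$. The critical level is the Tukey depth $D(x)$. Hence the sample depth satisfies $E|\sqrt{D_n(x)}-\sqrt{D(x)}|\le C\sqrt{d/n}$. By \cite{HLO}, $O(d/D(x))$ observations make $D_n(x)$ positive with probability at least $1/2$. We obtain that $O(d/(\varepsilon^2D(x)))$ observations determine $D(x)$ within a factor $1\pm\varepsilon$, with the same probability.

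\paragraph{Discarded constraints.}
Let the sets $C_z\subset\R^d$ be closed and convex, and let $f:\R^d\to\R$ be convex. Let $v(\alpha)$ be the infimum of $f(\theta)$ subject to $P(\theta\notin C_Z)\le\alpha$, and $v_n(\alpha)$ its empirical version. If $1\ge\sqrt{\alpha'}>\sqrt\alpha+C\sqrt{(d+t)/n}$, then $v_n(\alpha)\ge v(\alpha')$ with probability at least $1-2e^{-t}$. Indeed, for $y<v(\alpha')$ the model $C_z\cap\{f\le y\}$ has critical level at least $\alpha'$. With the stated probability its empirical level exceeds $\alpha$, which forces $v_n(\alpha)\ge y$. Now let $y$ increase to $v(\alpha')$. The bound of \cite{CG}, which also controls the solution itself, has $d\ln(e+n\alpha/d)$ in place of $d$.

\paragraph{Two linear rules.}
Let $\G$ consist of the products of two linear classifiers in the plane, a VC class. For $k\ge2$, give label $0$ to the vertices of a regular $(2k+1)$-gon inscribed in the unit circle, and label $1$ to the midpoints of its longest diagonals. This list is not separable: one factor would vanish on $k+1$ consecutive vertices, hence on a midpoint. It becomes separable when any vertex is removed, because a run of $k$ vertices can be cut off by a line at distance almost $\cos\frac{\pi(k-1)}{2k+1}$ from the centre, while the midpoints have norm $\cos\frac{\pi k}{2k+1}$. So there is a minimal non-separable list of length $h\in[2k+1,4k+2]$. For $a\le1/5$ we can thus arrange $1/a\le h\le3/a$. Since $\Risk_n$ is nondecreasing in $a$, \eqref{eq:VC} and \eqref{eq:log} give
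\[
\Risk_n(\G,a)\asymp\min\Big\{a,\sqrt{a\ln(1/a)/n}\Big\}.
\]

\section{Conclusions and perspectives}\label{s:concl}

For linear classification, the level selected in \cite{ABL} is a rate optimal estimate of the proportion that has to be trimmed. No correction of its bias can gain more than a constant factor in the worst case. The proof uses the fact that every rule errs on at least as many observations as the best one. Consequently, a trimming set that is almost contained in a nearly optimal one is almost equal to it, and one-sided approximation is enough to control the minimum.

The constants in our upper bounds are large, and the confidence intervals are not yet of practical use. We have not determined the best dependence on $V$ and $h$ in Proposition~\ref{p:kirch}. It would also be useful to know whether \eqref{eq:main} has an analogue for trimmed convex losses.

\section{Appendix}

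\subsection{Technical lemmas}

The first lemma collects two standard facts about random constraints: the sampling lemma of G\"artner and Welzl \cite{GW} and the counting argument of Clarkson and Shor \cite{CS}. Let $C_1,\dots,C_N\subset\R^d$ be closed and convex. For a separable $T\subset[N]$, let $\theta(T)$ be the point of least norm in $\bigcap_{i\in T}C_i$, with $\theta(\emptyset)=0$. Put $W(T)=\{i\in[N]:\theta(T)\notin C_i\}$. This is a trimming set disjoint from $T$.

\begin{lemma}\label{l:convex}
\begin{enumerate}
\item[(a)] Every separable $T$ contains a set $B$ with $|B|\le d$ such that $\theta(T')=\theta(T)$ whenever $B\subset T'\subset[N]\setminus W(T)$.
\item[(b)] Let $A$ be a trimming set, and let $T$ contain each index outside $A$ independently with probability $q>0$. Then $E|W(T)\setminus A|\le d(1-q)/q$.
\item[(c)] For $S\subset[N]$ and $L\ge0$, there are at most $[e(1+L/d)]^d$ sets $W(T)$ with $T\subset S$ separable and $|W(T)\cap S|\le L$.
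\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\theta(T)=0$, take $B=\emptyset$. Otherwise the open ball of radius $\|\theta(T)\|$ about $0$ and the sets $C_i$, $i\in T$, have no common point. By Helly's theorem, some $d+1$ or fewer of them have no common point, and the ball must be one of these. Let $B$ index the others. Then $\theta(T)$ has least norm in $\bigcap_{i\in B}C_i$, and hence in each subset that contains it.

(b) For $i\notin A$, put $\pi_i=\Pr(i\in W(T\setminus\{i\}))$. Then $\Pr(i\in W(T))=(1-q)\pi_i$. Also, $q\sum_{i\notin A}\pi_i$ is the expected number of $i\in T$ with $i\in W(T\setminus\{i\})$. By (a) each such $i$ belongs to $B$, so $q\sum_{i\notin A}\pi_i\le d$.

(c) Keep each element of $S$ independently with probability $s=d/(L+d)$, and call the result $S'$. For each $T$ as in the statement, (a) shows that with probability at least $s^d(1-s)^L\ge(s/e)^d$ the set $S'$ is separable and $\theta(S')=\theta(T)$. These events are disjoint for distinct points $\theta(T)$.
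\end{proof}

Without convexity, we count minimal trimming sets by a set-pair argument of the kind used in \cite{Tuza}.

\begin{lemma}\label{l:count}
If $\G$ has VC dimension $V$ and Kirchberger number $h$, every finite list has at most $e^V(1+L)^{hV}$ minimal trimming sets of size at most $L$.
\end{lemma}

\begin{proof}
Let $U$ be their union. For $i\in U$, choose such a set $M_i$ containing $i$. Since $M_i\setminus\{i\}$ is not a trimming set, there is a non-separable $F_i$ with $|F_i|\le h$ and $F_i\cap M_i=\{i\}$.

Let $S$ contain each index independently with probability $1/(1+L)$. Call $i\in U$ good if $F_i\setminus\{i\}\subset S$ and $M_i\cap S=\emptyset$. This has probability at least $e^{-1}(1+L)^{1-h}$. If $i$ and $j$ are both good, then $i\in M_j$, because the non-separable set $F_i$ must meet $M_j$. So at most $L$ indices are good. Taking expectations gives $|U|\le eL(1+L)^{h-1}$, and hence $|U|+1\le e(1+L)^h$.

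A minimal trimming set is exactly the set of errors of some classifier on the list. By Sauer's lemma, at most $(|U|+1)^V$ such sets lie in $U$.
\end{proof}

The next lemma is the main step. It shows that a random half of a list needs about half as much trimming as the whole.

\begin{lemma}\label{l:half}
Assume $(H_d)$. Fix a list of $2n$ observations whose smallest trimming set has size $K$. Form $I\subset[2n]$ by choosing one index from each pair $\{i,n+i\}$, uniformly and independently. Let $K'$ be the smallest size of a trimming set of the sublist indexed by $I$. Then, for all $D\ge d$,
\[
\Pr\big(K'<K/2-600\sqrt{KD}\big)\le e^{-D}.
\]
\end{lemma}

\begin{proof}
We may assume $K\ge200D$, since otherwise the event is empty. The number $K'$ is the minimum of $|A\cap I|$ over the trimming sets $A$ of the whole list. For each $I$, fix a minimal trimming set $A(I)$ that attains it.

For $B\subset[2n]$ put $\xi(B)=|B\cap I|-|B|/2$. If $f$ is the difference of the indicators of $B$ and $B'$, then $\xi(B)-\xi(B')=\frac12\sum_{i\le n}\sigma_i(f(i)-f(n+i))$ with independent uniform signs $\sigma_i$. Since $\sum_i(f(i)-f(n+i))^2\le2|B\triangle B'|$, Hoeffding's inequality gives
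\begin{equation}\label{eq:hoeff}
\Pr\Big(\xi(B)-\xi(B')>\sqrt{x|B\triangle B'|}\Big)\le e^{-x},\qquad x>0.
\end{equation}
Apply $(H_d)$ with $r=0$. Each minimal trimming set of size at most $\ell$ belongs to $\N$ with probability at least $1/2$. The number of these sets is therefore at most
\begin{equation}\label{eq:minimal}
2[e^4(1+\ell/d)]^d\le[e^5(1+\ell/D)]^D.
\end{equation}

\emph{Step 1: large trimming sets.} Let $\Omega_0$ be the event that some minimal trimming set $A$ with $|A|>2K$ has $|A\cap I|<|A|/4$. For a given $A$ this has probability at most $e^{-|A|/16}$, by \eqref{eq:hoeff}. For $i\ge1$ put $u=2^iK/D\ge200\cdot2^i$. By \eqref{eq:minimal}, the sets with $2^iK<|A|\le2^{i+1}K$ contribute at most
\[
\exp\big\{D[5+\ln(1+2u)-u/16]\big\}\le e^{-Du/32}\le e^{-(i+3)D}.
\]
Hence $\Pr(\Omega_0)\le e^{-D}/4$. Outside $\Omega_0$, the inequality $K'<K/2$ implies $|A(I)|\le2K$.

\emph{Step 2: approximating families.} Let $J\ge7$ be the largest integer with $2^JD\le K$, and put $r_j=2^{-j}K$. Let $\N_0=\{\emptyset\}$, and let $\N_J$ consist of the minimal trimming sets of size at most $2K$. For $1\le j<J$, let $\N_j$ be the union of $j+1$ independent copies of the family given by $(H_d)$ for $\ell=2K$ and $r=r_j$. All these families are drawn independently of $I$. We have
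\[
|\N_j|\le(j+1)[e^4(1+2^{j+1})]^d\quad(1\le j<J),\qquad |\N_J|\le[e^5(1+2^{J+2})]^D,
\]
so $|\N_j|\le e^{7jD}$ for $0\le j\le J$. Let $\Omega_1$ be the event that
\[
\xi(B)-\xi(B')>4\sqrt{jD|B\triangle B'|}
\]
for some $1\le j\le J$, $B\in\N_{j-1}$ and $B'\in\N_j$. Conditioning on the families and using \eqref{eq:hoeff},
\[
\Pr(\Omega_1)\le\sum_{j\ge1}e^{7(j-1)D+7jD-16jD}\le e^{-D}/4.
\]

\emph{Step 3: chaining.} Now fix $I$ such that $A=A(I)$ has size at most $2K$, and write $|A|=K+s$, where $s\ge0$. With probability at least $1-\sum_{j\ge1}2^{-j-1}=1/2$ over the families, every $\N_j$ with $1\le j<J$ contains a set $A_j$ with $|A_j\setminus A|\le r_j$. Suppose that this happens. Each $A_j$ is a trimming set, so $|A_j|\ge K$, and therefore
\[
|A_j\triangle A|=|A|-|A_j|+2|A_j\setminus A|\le s+2r_j.
\]
The resulting bound also holds for $A_0=\emptyset$ and $A_J=A$. Thus $|A_{j-1}\triangle A_j|\le2s+6r_j$ for $1\le j\le J$. If $\Omega_1$ does not occur, then
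\begin{align*}
-\xi(A)=\sum_{j=1}^J\big(\xi(A_{j-1})-\xi(A_j)\big)
&\le\sqrt{32J^3sD}+4\sqrt{6KD}\sum_{j\ge1}\sqrt{j2^{-j}}\\
&\le s/2+16J^3D+49\sqrt{KD}.
\end{align*}
Moreover $J^3D\le J^32^{-J/2}\sqrt{KD}\le33\sqrt{KD}$. The term $s/2$ cancels, and we get
\[
K'=K/2+s/2+\xi(A)\ge K/2-600\sqrt{KD}.
\]

\emph{Step 4: conclusion.} Let $F$ be the set of halves $I$ outside $\Omega_0$ for which $K'<K/2-600\sqrt{KD}$. By Steps 1 and 3, given any $I\in F$, the event $\Omega_1$ has conditional probability at least $1/2$. Hence $\Pr(F)\le2\Pr(\Omega_1)\le e^{-D}/2$. Adding $\Pr(\Omega_0)$ completes the proof.
\end{proof}

\begin{lemma}\label{l:sum}
Assume $(H_d)$, and that $\liminf_NR_N(\G)\ge R(\G)$ almost surely for an infinite sample from $P$. Then \eqref{eq:main} holds with probability at least $1-2e^{-t}$.
\end{lemma}

\begin{proof}
Put $\rho_j=R_{2^jn}(\G)$ and $D_j=d+t+j$ for $j\ge0$. Swapping observations within pairs preserves the law of a sample. So Lemma~\ref{l:half} shows that, with probability at least $1-e^{-D_j}$,
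\[
\rho_{j+1}\le\rho_j+b_j\sqrt{\rho_{j+1}},\qquad b_j=600\sqrt{2D_j/(2^jn)}.
\]
This implies $\sqrt{\rho_{j+1}}\le\sqrt{\rho_j}+b_j$. Since $d\ge1$, we have $\sum_je^{-D_j}\le e^{-t}$ and $\sum_jb_j\le C\sqrt{(d+t)/n}$. Summing over $j$ shows that $\sqrt{R(\G)}\le\sqrt{R_n(\G)}+C\sqrt{(d+t)/n}$ with probability at least $1-e^{-t}$.

For the other direction, fix $g\in\G$ with $\sqrt{R(g)}\le\sqrt{R(\G)}+1/\sqrt n$. By Bernstein's inequality, with probability at least $1-e^{-t}$,
\[
R_n(\G)\le R_n(g)\le R(g)+\sqrt{2R(g)t/n}+t/n\le\big(\sqrt{R(g)}+\sqrt{t/n}\big)^2.\qedhere
\]
\end{proof}

The lower bounds use Le Cam's method with a mixture.

\begin{lemma}\label{l:lecam}
Let $P_0$ have critical level $a$. Let $P_u$, for $u$ in a finite set, have density $f_u$ with respect to $P_0$ and critical level at most $a-\Delta$. With $u,v$ independent and uniform, put
\[
\chi^2=E_{u,v}\Big(\int f_uf_v\,dP_0\Big)^n-1.
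\]
Then the total variation distance between $P_0^n$ and $\bar P=E_uP_u^n$ is at most $\chi/2$, and $\Risk_n(\G,a)\ge\frac\Delta2(1-\chi/2)$.
\end{lemma}

\begin{proof}
The number $\chi^2$ is the variance of $d\bar P/dP_0^n$ under $P_0^n$, so the first claim follows from the Cauchy--Schwarz inequality. Twice the maximal risk of an estimator $T$ is at least $E_{P_0^n}(a-T)_++E_{\bar P}(T-a+\Delta)_+$. The two integrands have sum at least $\Delta$, and the measure $\min(P_0^n,\bar P)$ has mass at least $1-\chi/2$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{p:select}]
For $\alpha\le R_n(\G)$ the criterion equals $1-(1-R_n(\G)-c)/(1-\alpha)$, which is strictly decreasing. For $\alpha\ge R_n(\G)$ it equals $c/(1-\alpha)$, which is strictly increasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:convex}]
For each nonempty separable $T$, choose a point $w_T\in\bigcap_{i\in T}C_{z_i}$. Replace $C_{z_i}$ by the convex hull $C_i$ of the points $w_T$ with $i\in T$. The sets $C_i$ are compact, possibly empty, and have the same separable subsets as before. So Lemma~\ref{l:convex} applies.

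Let $S$ contain each index independently with probability $q=4d/(r+4d)$, and put
\[
\N=\{W(T):\ T\subset S\text{ separable},\ |W(T)\cap S|\le4q\ell\}.
\]
By Lemma~\ref{l:convex}(c), $|\N|\le[e(1+16\ell/(r+4d))]^d$. This gives the required size, as $16e<e^4$.

Let $A$ be a trimming set with $|A|\le\ell$, and take $T=S\setminus A$. Then $W(T)\cap S\subset A\cap S$, so $W(T)\in\N$ with probability at least $3/4$ by Markov's inequality. By Lemma~\ref{l:convex}(b), $E|W(T)\setminus A|\le r/4$, so $|W(T)\setminus A|\le r$ with probability at least $3/4$. Both events hold with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:kirch}]
We combine a vote as in \cite{BHMZ} with the observation of \cite{AHLZ} that two independently trained consistent rules have few errors in common.

Fix a list of length $N$ and a number $q>0$. Draw each index a Poisson$(q)$ number of times, independently, and let $S$ be the set of indices drawn. For each possible $S$ and each minimal trimming set $M$ of the sublist $S$, fix a classifier that is correct on $S\setminus M$. Let $W(S,M)\subset[N]$ be its set of errors on the whole list.

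Given a trimming set $A$, choose by a fixed rule a minimal trimming set $M_A(S)$ of the sublist $S$ contained in $A\cap S$. Put $W=W(S,M_A(S))$, so that $W\setminus A$ is disjoint from $S$. Let $u_1\ge u_2\ge\cdots$ be the numbers $\Pr(i\in W)$, $i\notin A$, in decreasing order. We claim that
\begin{equation}\label{eq:square}
\sum_ku_k^2\le\beta/q,\qquad\text{where }\beta\text{ depends only on }V.
\end{equation}
By the $\varepsilon$-net theorem \cite{BEHW}, the probability that $m$ independent draws miss some set of measure greater than $\varepsilon$, in a class of VC dimension at most $V$, is at most $2(2m+1)^V2^{-m\varepsilon/2}$. Integrating, the expected largest measure of a missed set is at most $b(m+1)^{-2/3}$ for some $b=b(V)$. Apply this to the uniform distribution on the set $U$ of the $k$ indices corresponding to $u_1,\dots,u_k$. The number $m$ of draws in $U$ is Poisson$(qk)$, and $E[1/(m+1)]\le1/(qk)$. By Jensen's inequality,
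\[
u_k\le E|W\cap U|/k\le b\,E(m+1)^{-2/3}\le b(qk)^{-2/3}.
\]
Hence $\sum_ku_k^2\le\int_0^\infty\min\{1,b^2(qx)^{-4/3}\}\,dx=4b^{3/2}/q$, which proves \eqref{eq:square}.

Now let $r>0$, and put $q=4h^2\beta/r$ and $L=4(h+1)q\ell$. Take independent copies $S_0,\dots,S_h$ of $S$. For each choice of minimal trimming sets $M_j$ of the sublists $S_j$, all of size at most $L$, form the set $A'$ of indices that lie in at least two of the sets $W(S_j,M_j)$. Any $h$ or fewer indices outside $A'$ are all classified correctly by one of the $h+1$ classifiers. By the definition of $h$, it follows that $A'$ is a trimming set. Let $\N$ consist of these sets $A'$. By Lemma~\ref{l:count},
\[
\ln|\N|\le(h+1)V[1+h\ln(1+L)]\le d_0[1+\ln(1+\ell/r)]
\]
for some $d_0=d_0(V,h)$.

If $|A|\le\ell$, consider the choice $M_j=M_A(S_j)$. It is admissible with probability at least $3/4$, because $E\sum_j|A\cap S_j|\le L/4$. By independence and \eqref{eq:square}, the resulting set satisfies $E|A'\setminus A|\le\binom{h+1}2\beta/q\le r/4$. So with probability at least $1/2$ we have both $A'\in\N$ and $|A'\setminus A|\le r$.

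Finally, choose $d\ge\max\{1,d_0,hV\}$ with $V+hV\ln(2d)\le4d$. If $r\ge d$, then $\ell/r\le2\ell/(r+d)$, and the family just constructed has the size required by $(H_d)$. If $r<d$, take instead all minimal trimming sets of size at most $\ell$. Every trimming set of size at most $\ell$ contains one of them, and by Lemma~\ref{l:count} the logarithm of their number is at most
\[
V+hV\ln(2d)+hV\ln\Big(1+\frac{\ell}{r+d}\Big)\le d\Big[4+\ln\Big(1+\frac{\ell}{r+d}\Big)\Big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
By Proposition~\ref{p:convex} and Lemma~\ref{l:sum}, it remains to check that $\liminf_NR_N(\G)\ge R(\G)$ almost surely. For a VC class this follows from the uniform law of large numbers. If the sets $C_z$ are closed, Lemma~\ref{l:convex}(a), applied to a largest separable subset of the sample, shows that $R_N(\G)$ is attained at a point $\theta(B)$ with $|B|\le d$. Given the observations indexed by a fixed separable $B$, this point errs on each of the others independently, with probability at least $R(\G)$. Hoeffding's inequality and a union bound give, for $N>d$ and $\varepsilon>0$,
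\[
\Pr\big(NR_N(\G)<(N-d)(R(\G)-\varepsilon)\big)\le(N+1)^de^{-2(N-d)\varepsilon^2}.
\]
The Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
For any class with $R(\G)\le a$, the definition \eqref{eq:hat} gives
\begin{equation}\label{eq:convert}
|\hat\alpha-R(\G)|\le\min\Big\{a,\ 2\sqrt a\,\big|\sqrt{R_n(\G)}-\sqrt{R(\G)}\big|\Big\}.
\end{equation}
The upper bound follows by integrating the tail bound of Theorem~\ref{t:upper} with $d=p+1$.

For the lower bound we hide the best direction by making the labels uncorrelated with the covariates. Moment matching of this kind is used for statistical query lower bounds in \cite{DKZ}. Put $\tau=\sqrt{2\ln2}$. Let $\phi(s)=\operatorname{sign}(s)$ for $|s|\le\tau$ and $\phi(s)=-\operatorname{sign}(s)$ otherwise, with $\phi(0)=0$. For a standard normal variable $G$,
\[
E\phi(G)=0,\qquad E\,G\phi(G)=(1-2e^{-\tau^2/2})E|G|=0,
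\]
and $E\,\phi(G)\operatorname{sign}(G)=2\Pr(|G|\le\tau)-1>1/2$.

Under $P_0$, let $(Y,X)=(1,0)$ with probability $1-2a$. With probability $2a$, let $X$ be standard Gaussian in $\R^p$ and $Y$ an independent fair coin. The critical level is $a$. For $0<\delta\le1$ and $u\in\{\pm p^{-1/2}\}^p$, let $P_u$ have density
\[
f_u(y,x)=1+\delta(2y-1)\phi(u^Tx)
\]
with respect to $P_0$. Under $P_u$, the rule $I_{[u^Tx\ge0]}$ has error at most $a-a\delta/2$.

Let $c_k$ be the coefficients of $\phi$ in the orthonormal Hermite basis. Then $c_0=c_1=0$ and $\sum_kc_k^2=1$. Writing $\rho=u^Tv$, we get
\[
0\le\int f_uf_v\,dP_0=1+2a\delta^2\sum_{k\ge2}c_k^2\rho^k\le\exp(2a\delta^2\rho^2).
\]
For independent uniform $u$ and $v$, the variable $\rho$ is an average of $p$ independent signs. If $\lambda=2an\delta^2\le p/4$, then, with $G$ independent of $\rho$,
\[
1+\chi^2\le Ee^{\lambda\rho^2}=Ee^{\sqrt{2\lambda}\,G\rho}\le Ee^{\lambda G^2/p}\le\sqrt2.
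\]
Thus $\chi/2<1/3$. Take $\delta=\min\{1,\sqrt{p/(8an)}\}$. Lemma~\ref{l:lecam} gives $\Risk_n(\G_p,a)\ge a\delta/6$, which proves the lower bound since $6\sqrt8<17$.

For the testing problem, take $\delta=2\Delta/a$. If $n\le ap/(32\Delta^2)$, then $\lambda\le p/4$. The total variation distance is then below $1/3$, so the two error probabilities of any test have sum greater than $2/3$. Conversely, $\sqrt a-\sqrt{a-\Delta}\ge\Delta/(2\sqrt a)$. By Theorem~\ref{t:upper}, comparing $\sqrt{R_n(\G_p)}$ with the midpoint of $\sqrt{a-\Delta}$ and $\sqrt a$ succeeds when $n\ge Cap/\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dich}]
Proposition~\ref{p:kirch}, Lemma~\ref{l:sum} and the uniform law of large numbers show that (i) implies (ii). By \eqref{eq:convert}, (ii) implies (iii). If (i) fails, then \eqref{eq:log} with $h\to\infty$ and $n\ge h\ln h$ contradicts (iii). It remains to prove \eqref{eq:log}.

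Let $z_1,\dots,z_h$ be a minimal non-separable list. Its elements are distinct. Every classifier errs on one of them, and for each $i$ some classifier errs only on $z_i$. So the critical level of a distribution on this list is its smallest mass.

Let $P_0$ be uniform on the list, with critical level $a=1/h$. For $0<\delta\le1$, let $P_i$ have density $f_i$ equal to $1-\delta$ at $z_i$ and to $1+\delta/(h-1)$ elsewhere. Its critical level is $a-a\delta$. A direct computation gives
\[
\int f_i^2\,dP_0=1+\frac{\delta^2}{h-1},\qquad
\int f_if_j\,dP_0=1-\frac{\delta^2}{(h-1)^2}\quad(i\ne j).
\]
Therefore $\chi^2\le h^{-1}\exp(n\delta^2/(h-1))$, which is at most $1$ for $\delta^2=\min\{1,(h-1)\ln(h)/n\}$. Lemma~\ref{l:lecam} gives $\Risk_n(\G,a)\ge a\delta/4$. Since $h-1\ge h/2$ and $4\sqrt2<6$, this proves \eqref{eq:log}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AHLZ} I. Aden-Ali, M. M. H{\o}gsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? \emph{COLT}, 2024.

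\bibitem{ABL} M. Agull\'o Antol\'in, E. del Barrio and J.-M. Loubes. A data driven trimming procedure for robust classification. arXiv:1701.05065, 2017.

\bibitem{BFH} E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and distribution-free sample-based testing. \emph{STOC}, 2021.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.

\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.

\bibitem{CG} M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. \emph{J. Optim. Theory Appl.} 148, 2011.

\bibitem{CFHPS} X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

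\bibitem{CS} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.

\bibitem{DKZ} I. Diakonikolas, D. M. Kane and N. Zarifis. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. \emph{NeurIPS}, 2020.

\bibitem{GW} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 2001.

\bibitem{HLZ} S. Hanneke, K. G. Larsen and N. Zhivotovskiy. Revisiting agnostic PAC learning. arXiv:2407.19777, 2024.

\bibitem{HLO} S. Hayakawa, T. Lyons and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probab. Theory Related Fields} 185, 2023.

\bibitem{HKLM} M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. \emph{COLT}, 2022.

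\bibitem{Kir} P. Kirchberger. \"Uber Tchebychefsche Ann\"aherungsmethoden. \emph{Math. Ann.} 57, 1903.

\bibitem{KV} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.

\bibitem{KL} A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.

\bibitem{LLS} Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.} 62, 2001.

\bibitem{MQZ} M. E. Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

\bibitem{Tuza} Zs. Tuza. Critical hypergraphs and intersecting set-pair systems. \emph{J. Combin. Theory Ser. B} 39, 1985.

\end{thebibliography}
\end{document}
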